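# Coordinatewise Transfer of Samples in Tree-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reuse of transitions from a source task whose dynamics differ from those of the target task in many state coordinates. Importance weighted fitted Q-iteration treats rewards and transitions separately. Its transition weight, however, is still a product over coordinates, and its second moment can be exponential in the sum $\Delta$ of the coordinatewise $\chi^2$-divergences. We ask whether this weight can be split too, even though value functions are not additive. We answer the question for the trees and forests with which the algorithm is run. Given the coordinatewise weights, and for large $\Delta$, an $\epsilon$-accurate Bellman backup of a tree of rank $k$ takes $\exp\Theta\big(\Delta^{1/3}(k+\log\frac1\epsilon)^{2/3}\big)$ source samples, whatever its depth. For forests, the maximum over actions raises the cost to $\exp\Theta\big(\Delta^{1/3}(k/\epsilon)^{2/3}\big)$. The upper bounds come from an explicit change of the regression targets, and the lower bounds hold for all estimators. The dependence on $\Delta$ and $k$ is unavoidable for control as well, even with a Bellman-complete hypothesis space of two functions.

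## 1. Introduction

Transfer of samples aims to solve a reinforcement learning (RL) task with experience gathered in another one. The reused transitions come from the wrong dynamics. They must therefore be selected (Lazaric et al., 2008), assumed to be harmless (Laroche & Barlier, 2017), or corrected.

Tirinzoni et al. (2018) correct them by importance weighting inside Fitted Q-Iteration (FQI; Ernst et al., 2005). They observe that a single weight per sample is wasteful, since a mismatch in the reward would discard a perfectly good transition. Their algorithm, IWFQI, thus uses one weight for the reward and another for the next state. This is possible because the two enter the Bellman target as a sum.

The same waste occurs inside the next state. Their transition weight is a product with one factor per state coordinate (their Appendix A), so a mismatch in one coordinate discards all the others. If each of $D$ factors has second moment $2$, the product has second moment $2^D$. Can the transition weight be split in turn? The original argument does not apply, because the value function couples the coordinates. In their experiments it is the maximum over actions of an ensemble of regression trees, and a single leaf may depend on every coordinate.

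In this paper, we show that the weight can be split and we determine the cost, up to constant factors in the exponent. We replace each Bellman target by a label computed from the tree, the observed next state and the individual factors. In the example above, this turns $2^D$ into $\exp O(D^{1/3})$ at fixed rank and accuracy (Theorem 1), and it yields a finite-sample guarantee for FQI (Theorem 2). We then prove matching lower bounds, jointly in the divergence, the rank and the accuracy, which reveal a separation between trees and forests (Theorem 3). Finally, we show that Bellman completeness does not reduce the cost (Theorem 4).

## 2. Preliminaries

**Notation.** We write $\|f\|_\mu$ for the $L^2(\mu)$ norm, $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure, and $\mathrm{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown.

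**Markov decision process.** The state space is $\mathcal S=\prod_{d=1}^D\mathcal S_d\subseteq\mathbb R^D$ and the action set $\mathcal A$ is finite. We write $x=(s,a)$ for a state-action pair and $y$ for the next state. The target task has discount factor $\gamma$, initial distribution $\rho$, optimal Bellman operator $L^*$, and a known reward with $|R|\le1-\gamma$. The *loss* of a policy $\pi$ is $\mathbb E_{s\sim\rho}[V^*(s)-V^\pi(s)]$. The *greedy value* of a function $Q$ is $\max_aQ(\cdot,a)$.

**Trees and forests.** A *tree* is a finite binary decision tree with leaf values in $[-1,1]$, in which each internal node asks a question about one coordinate. A coordinate may be queried repeatedly. The tree has *rank at most $k$* if one outgoing edge of each internal node can be marked as its *default* so that every root-to-leaf path has at most $k$ non-default edges. This agrees with the rank of Ehrenfeucht & Haussler (1989), as shown by Cornelissen et al. (2022).

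Defaulting to the larger subtree shows that the rank is at most $\log_2$ of the number of leaves. The indicator of a box has rank one in any dimension. A $[-1,1]$-valued function of several trees is again a tree, obtained by running them one after another, and the ranks at most add. A *forest of rank $k$* is a function $Q$ such that each $Q(\cdot,a)$ is an average of any number of trees of rank at most $k$.

**Transfer settings.** We observe $N$ independent source transitions $(x_i,y_i)$ with $x_i\sim\mu$. As in the transition model of Tirinzoni et al. (2018), the coordinates of $y$ are independent given $x$:
$$\mathcal P_T(\cdot|x)=\bigotimes_{d}p_d(\cdot|x),\qquad \mathcal P_S(\cdot|x)=\bigotimes_d q_d(\cdot|x).$$
The factors are unknown and depend on $x$ in an arbitrary way. We assume $p_d\ll q_d$ and let $w_d(x,y_d)=dp_d/dq_d$. The tasks have *divergence at most $\Delta$* if
$$\sum_{d}\mathbb E_S\big[(w_d-1)^2\,\big|\,x\big]\le\Delta\qquad\text{for all }x .$$
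The product weight then has second moment at most $e^\Delta$. As in Section 4 of their paper, the weights or estimates of them are given, and no target samples are used.

## 3. Splitting the Transition Weight

We first note that better weights alone cannot solve the problem. Suppose the target always moves to $(\theta,1,\dots,1)$, with $\theta=\pm1$ unknown. Suppose the source does the same but replaces each coordinate by $0$ with probability $1/2$, so that $\Delta=D$. Let $V(y)=y_1$ if no coordinate is $0$, and $V(y)=0$ otherwise. This is a tree of rank one. With probability at least $1-N2^{-D}$ all the values $V(y_i)$ vanish, and so does every weighted combination of them. Yet half of the samples display $\theta$.

We therefore let the tree read only part of a sample. For $I\subseteq\{1,\dots,D\}$, let $V_I(y)$ be the leaf value reached when questions about coordinates in $I$ are answered according to $y$ and all other questions follow the default edge. For $u\in\mathbb C^D$, define
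$$V(y;u)=\sum_{I}V_I(y)\prod_{d\in I}u_d\prod_{d\notin I}(1-u_d).\tag{1}$$
When $u\in[0,1]^D$, this is the mean output of the tree if each coordinate $d$ is accepted independently with probability $u_d$.

The choice $u_d=w_d$ gives an unbiased estimate of $\mathbb E_T[V|x]$, but its variance can still be exponential. To control it, we damp the terms that involve many weights. Given weights $\widetilde w=(\widetilde w_d(x,y_d))_d$, expand $V(y;z\widetilde w)=\sum_jc_jz^j$ and define the *label*
$$Y=\sum_{j}c_j\,\Pr\big(\mathrm{Poisson}(\tau)>j+k\big).\tag{2}$$

The label is cheap to compute. For a leaf $l$ with value $v_l$, consider the questions about coordinate $d$ on the path to $l$. Let $t_{ld}\in\{0,1\}$ indicate that $y_d$ agrees with the path on all of them, and let $e_{ld}\in\{0,1\}$ indicate that the defaults do. Then
$$V(y;u)=\sum_lv_l\prod_d\big(u_dt_{ld}+(1-u_d)e_{ld}\big),$$
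so the coefficients $c_j$ take $O(D^2)$ arithmetic operations per leaf.

> **Algorithm 1: Coordinatewise Weighted FQI**
>
> **Input:** $J$ disjoint batches of $N/J$ source transitions, weights $\widetilde w_d$, a hypothesis space $\mathcal H$, a rank bound $k$, a parameter $\tau$.
>
> 1. Choose any $Q_0\in\mathcal H$.
> 2. For $j=0,\dots,J-1$, compute the labels (2) of the greedy value of $Q_j$ on batch $j$, and set $Q_{j+1}\in\arg\min_{h\in\mathcal H}\sum_i|h(x_i)-R(x_i)-\gamma Y_i|^2$.
>
> **Output:** the greedy policy $\pi_J$ of $Q_J$.

## 4. Theoretical Analysis

We begin with the bias and the size of a single label. The proofs for this section are in Appendix A.

**Theorem 1.** *Let $V$ be a tree of rank at most $k$, with $k\ge1$. Let $\widetilde w_d=\lambda_dw_d$ for fixed functions $\lambda_d(x,y_d)$ with $|\lambda_d-1|\le\xi\le 1/(4k)$. For every $\tau>0$ and every $x$:*

1. *$\big|\mathbb E_S[Y|x]-\mathbb E_T[V|x]\big|\le2\cdot8^ke^{-\tau/4}+4k\xi$;*
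2. *$|Y|\le e^{\tau W}\prod_{d:\,\widetilde w_d>W}(2\widetilde w_d/W)$ for every $W\ge2$;*
3. *if the divergence is at most $\Delta$, then $\mathbb E_S[Y^2|x]\le M:=\exp\big(6\tau+22\,\Delta^{1/3}\tau^{2/3}\big)$.*

Thus $\tau$ of order $k+\log(1/\epsilon)$ suffices, and choosing it requires no knowledge of $\Delta$. Relative errors in the weights are multiplied by the rank, whereas in the product weight they compound over all $D$ coordinates.

Part 2 shows that the same label benefits from lighter tails. If all weights are bounded by a constant, its size does not depend on $D$. For Gaussian coordinates with equal variances and means at most $\omega$ standard deviations apart, exact weights give
$$\log\mathbb E_S[Y^2|x]\le4+2\tau\max\big\{2,\;e^{2\omega^2},\;e^{\omega\sqrt{2\log D}}\big\}.\tag{3}$$
For fixed $\omega$ and $\tau$ this is $D^{o(1)}$. The corresponding quantity for the product weight can be as large as $D\omega^2$.

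We now turn to the whole algorithm. Let $\mathcal E(\mathcal H)=\sup_{Q\in\mathcal H}\inf_{h\in\mathcal H}\|h-L^*Q\|_\mu$ be the inherent Bellman error. Let $\mathcal N$ be the set of laws of $(s_t,a_t)$ in the target task started from $\rho$, over all times and all non-stationary policies. Assume that each of them has density at most $C_\mu$ with respect to $\mu$ (cf. Munos & Szepesvári, 2008). We make the usual assumptions that suprema are measurable and minimizers exist.

**Theorem 2.** *Let $\mathcal H$ be a class of functions bounded by $1$, of pseudo-dimension at most $v$ with $v\ge1$, whose greedy values are trees of rank at most $k$. Let $\epsilon\in(0,1)$. Under the assumptions of Theorem 1, with $\tau=4\log(2\cdot8^k/\epsilon)$, the expected loss of $\pi_J$ is at most*
$$\frac{4\gamma^J}{1-\gamma}+\frac{2\sqrt{C_\mu}}{(1-\gamma)^2}\left[\mathcal E(\mathcal H)+2\epsilon+8k\xi+C\Big(\frac{vMJ}{N}\Big)^{1/4}\right].$$

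The bracket contains (i) the approximation error, (ii) the bias due to damping, (iii) the bias due to inexact weights, and (iv) the estimation error. The divergence appears only in the last term, where $M$ takes the place of the second moment of the product weight.

## 5. Sample Complexity of Transfer

To see whether these bounds can be improved, we isolate the simplest backup. The *backup problem* is to estimate $\mathbb E_{x\sim\mu}\mathbb E_T[V|x]$ with expected absolute error at most $\epsilon$, given $V$, $\mu$, the exact functions $w_d$, and $N$ source transitions.

Let $N_{\rm tree}(\Delta,k,\epsilon)$ be the least $N$ for which this is possible in every dimension, for all tasks of divergence at most $\Delta$ and all trees $V$ of rank at most $k$. Define $N_{\rm forest}(\Delta,k,\epsilon)$ in the same way, with $V$ the greedy value of a forest of rank $k$ over a fixed set of at least two actions.

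**Theorem 3.** *There is $\epsilon_0>0$ such that, for all $\Delta\ge0$, $k\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$\log N_{\rm tree}\asymp\log\tfrac1\epsilon+\min\Big\{\Delta,\ \Delta^{1/3}\big(k+\log\tfrac1\epsilon\big)^{2/3}\Big\},$$
$$\log N_{\rm forest}\asymp\log\tfrac1\epsilon+\min\Big\{\Delta,\ \Delta^{1/3}\big(k/\epsilon\big)^{2/3}\Big\}.$$
*The implied constants are absolute in the first line and depend only on $|\mathcal A|$ in the second.*

The first term of each minimum is achieved by the product weight of IWFQI. For trees, that weight is therefore optimal on this scale while $\Delta\lesssim k+\log(1/\epsilon)$, and splitting improves on it beyond that point. By linearity, an average of trees is no harder than a single tree. The gap between the two lines is thus due entirely to the maximum over actions.

One might hope that control is easier than the backup problem, since a small Bellman-complete class leaves few candidates for each backup. It is not.

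**Theorem 4.** *Let $k\ge1$ and $\Delta\ge C$. There is a family of source-target pairs with two actions, $\gamma=1/2$ and divergence at most $\Delta$, with the following properties.*

1. *All pairs share the same known $R,\rho,\mu$ and weights $w_d$, and $C_\mu\le8$.*
2. *A known class $\mathcal H$ of two functions, whose greedy values are trees of rank at most $k$, has $\mathcal E(\mathcal H)=0$ for every pair.*
3. *Any algorithm using $N\le\exp\big(c\min\{\Delta,\Delta^{1/3}k^{2/3}\}\big)$ source transitions has expected loss at least $1/16$ on some pair.*

Nor is the cube root caused by a few badly matched coordinates.

**Proposition 5.** *For $D\ge C$, there are backup problems with a tree of rank one and $\mathbb E_S[w_d^2|x]\le2$ for all $d$ and $x$, in which expected error below $1/4$ requires $\exp(cD^{1/3})$ samples.*

The lower bounds are proved in Appendix B. All of them use only threshold questions.

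## 6. Related Work

The bounds of Cortes et al. (2010) and Tirinzoni et al. (2018) depend on the second moment of the full weight. Chatterjee & Diaconis (2018) and Block & Shetty (2026) give sharper analyses of importance sampling, again in terms of divergences between the full distributions. Conditional and value-aware weights (Rowland et al., 2020; De Asis et al., 2023) reduce the variance, but any reweighting of the observed targets is subject to the example in Section 3.

Product structure has been exploited under additional assumptions: additive rewards over factored actions (Rebello et al., 2023), small parent sets (Hallak et al., 2015), or repeated draws from the same product law (Kuntz et al., 2022). In our setting no state-action pair need occur twice.

The closest work technically is on population recovery (Dvir et al., 2012; Moitra & Saks, 2013), where the probability of one binary string is estimated from corrupted copies. Polyanskiy et al. (2017) and De et al. (2017) found its complexity by complex analysis. It is $\epsilon^{-\Theta(W)}$ when bits survive erasure with probability $1/W$, and $\exp\Theta(D^{1/3}\log^{2/3}(1/\epsilon))$ under bit flips. Our contour argument follows their approach. The Poisson damping is due to Orlitsky et al. (2016) and was applied to erasures by Polyanskiy et al. The rank-one lower bound for small $\epsilon$ is essentially Theorem 1.2 of De et al. with an optimized erasure rate.

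For bounded weights, rejection sampling followed by population recovery on each leaf would give a bound in terms of the number of leaves. The new parts here are the treatment of unbounded weights under a second-moment budget, the sharp dependence on the rank, the rate for forests, and hardness under Bellman completeness.

We also borrow from query complexity. Default edges are the guessing schemes of Lin & Lin (2016). The measure in Lemma 4 adapts that of Špalek (2008), and its decay is used as in Bun et al. (2018) and Bun & Thaler (2021). The alternating construction in Lemma 5 is related to the ODD-MAX-BIT bounds of Beigel (1994) and Thaler (2016). Reading dual polynomials as pairs of indistinguishable laws follows Bogdanov et al. (2016).

## 7. Conclusions

We showed that the separation of weights introduced in IWFQI extends to the individual coordinates of the next state, and we determined the order of the resulting exponent for trees and forests.

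The results have limitations. They need conditionally independent coordinates and given weights; if the target kernel itself were known, one could simply simulate it. The dependence on $\epsilon$ is proved optimal for the backup problem only. The constants are not optimized and we report no experiments, so the dimension at which the labels pay off in practice remains to be determined.

## A. Proofs of the Upper Bounds

**Lemma 1.** *Let $V$ be a tree of rank at most $k$, with $k\ge1$.*

*(a) For $u\in\mathbb C^D$ and $0<\eta\le1$,*
$$|V(y;u)|\le\eta^{-k}\prod_db_d,\qquad b_d=\max\{1,\ |1-u_d|+\eta|u_d|\}.$$

*(b) If $\lambda\in\mathbb R^D$ and $|\lambda_d-1|\le\xi\le1/(4k)$ for all $d$, then $|V(y;\lambda)-V(y)|\le4k\xi$.*

*Proof.* Fix $y$ and compute $V_I(y)$ by walking down the tree as follows. If the answer of $y$ at the current node is the default, follow it. Otherwise ask whether the node's coordinate belongs to $I$, unless this has already been asked, and move accordingly.

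This procedure is an auxiliary decision tree on the input $I$. None of its branches asks about a coordinate twice. Each "yes" sends the walk along a non-default edge, so each branch has at most $k$ answers "yes". Give a branch the weight $\prod_{\rm yes}u_d\prod_{\rm no}(1-u_d)$. Grouping the sets $I$ in (1) by branch shows that $V(y;u)$ is the sum over branches of weight times output, and that the weights sum to $1$.

(a) Label the two edges of a question about $d$ by $\eta|u_d|/b_d$ and $|1-u_d|/b_d$. These labels sum to at most $1$, so their products along branches also sum to at most $1$. The absolute weight of a branch is at most $\eta^{-k}\prod_db_d$ times its product of labels. Hence the absolute weights sum to at most $\eta^{-k}\prod_db_d$.

(b) Take $u=\lambda$ and $\eta=(1-\xi)/(1+\xi)$, so that every $b_d=1$. The all-"yes" branch outputs $V(y)$ and has at most $k$ questions. Consider the branches that leave it at its $i$-th question. By the argument in (a), applied to the remaining subtree, their total absolute weight is at most $(1+\xi)^{i-1}\xi\,\eta^{-(k-i+1)}\le\xi\eta^{-k}$. Therefore $|V(y;\lambda)-V(y)|\le2k\xi\eta^{-k}$. By convexity, $\eta^{-k}=e^{2k\operatorname{artanh}\xi}\le e^{2\operatorname{artanh}(1/4)}=5/3$. ∎

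For a polynomial $F(z)=\sum_jc_jz^j$, let $\Lambda F$ denote the right-hand side of (2).

**Lemma 2.** *Let $a>0$, $a\neq1$, and suppose that $|F(1/\zeta)|\le B|\zeta|^k$ on the line $\operatorname{Re}\zeta=a$. Then*
$$\big|\Lambda F-\mathbf 1\{a<1\}F(1)\big|\le\frac{B\,e^{\tau(a-1)}}{2\sqrt{a|a-1|}}.$$

*Proof.* For $n\ge1$, the function $e^{\tau(\zeta-1)}/((\zeta-1)\zeta^n)$ has residue $1$ at $\zeta=1$ and residue $-\Pr(\mathrm{Poisson}(\tau)<n)$ at $\zeta=0$. It is $O(|\zeta|^{-2})$ at infinity in the half-plane $\operatorname{Re}\zeta\le a$. Closing the contour to the left, taking $n=j+k+1$ and summing over $j$ gives
$$\Lambda F-\mathbf 1\{a<1\}F(1)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=a}\frac{e^{\tau(\zeta-1)}F(1/\zeta)}{(\zeta-1)\,\zeta^{k+1}}\,d\zeta .$$
By Cauchy–Schwarz, the integral of $1/(|\zeta||\zeta-1|)$ along the line is at most $\pi/\sqrt{a|a-1|}$. ∎

**Proof of Theorem 1.** For $\operatorname{Re}\zeta=a$ and real $t$ we have $|\zeta-t|^2=|\zeta|^2-t(2a-t)$. Concavity of the square root gives
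$$\Big|1-\frac t\zeta\Big|\le1-\frac{t(2a-t)}{2|\zeta|^2}.\tag{4}$$

*Part 1.* All expectations are conditional on $x$. Since $V_I$ depends only on the coordinates in $I$, independence and a change of measure give
$$\mathbb E_S\Big[V_I\prod_{d\in I}z\widetilde w_d\prod_{d\notin I}(1-z\widetilde w_d)\Big]=\mathbb E_T\Big[V_I\prod_{d\in I}z\lambda_d\Big]\prod_{d\notin I}\big(1-z\,\mathbb E_T\lambda_d\big).$$
Summing over $I$ and using independence under the target, we obtain $\mathbb E_SV(y;z\widetilde w)=\mathbb E_TF_y(z)$, where $F_y(z)=V(y;z\lambda)$. Hence $\mathbb E_SY=\mathbb E_T\Lambda F_y$.

Let $\operatorname{Re}\zeta=3/4$, $u_d=\lambda_d/\zeta$ and $\eta=1/(8|\zeta|)$. Since $0\le\lambda_d\le5/4$, inequality (4) gives $|1-u_d|+\eta|u_d|\le1$. Lemma 1(a) then yields $|F_y(1/\zeta)|\le8^k|\zeta|^k$, and Lemma 2 yields
$$|\Lambda F_y-F_y(1)|\le\tfrac2{\sqrt3}\,8^ke^{-\tau/4}.$$
Finally, $|F_y(1)-V(y)|\le4k\xi$ by Lemma 1(b).

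*Part 2.* Let $\operatorname{Re}\zeta=W$, $u_d=\widetilde w_d/\zeta$ and $\eta=1/|\zeta|$. If $\widetilde w_d\le W$, then (4) and $W\ge2$ give $b_d=1$. If $\widetilde w_d>W$, then both $|1-u_d|$ and $|u_d|$ are at most $\widetilde w_d/W$, so $b_d\le2\widetilde w_d/W$. Apply Lemma 1(a) and then Lemma 2.

*Part 3.* Take $W=3+(\Delta/\tau)^{1/3}$. If $\widetilde w_d>W$, then $w_d>12/5$, so $\widetilde w_d\le\frac54w_d\le\frac{15}7(w_d-1)$. By Part 2 and independence,
$$\mathbb E_SY^2\le e^{2\tau W}\prod_d\Big(1+\frac{20\,\mathbb E_S(w_d-1)^2}{W^2}\Big)\le\exp\Big(2\tau W+\frac{20\Delta}{W^2}\Big)\le M.\qquad∎$$

**Proof of (3).** Let $W$ be the maximum in (3) and let $r=\omega^{-2}\log W\ge2$. Since $\mathbb E_Sw_d^r\le e^{r^2\omega^2/2}$,
$$\mathbb E_S\big[(w_d/W)^2\mathbf 1\{w_d>W\}\big]\le W^{-r}e^{r^2\omega^2/2}=e^{-\log^2W/(2\omega^2)}\le1/D.$$
Part 2 now gives $\mathbb E_SY^2\le e^{2\tau W}(1+4/D)^D$. ∎

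**Proof of Theorem 2.** Condition on $Q_j$. Let $Z=R+\gamma Y$ and $g=\mathbb E_S[Z|x]$. By Theorem 1, $|g-L^*Q_j|\le\epsilon+4k\xi$.

Let $U$ be the supremum over $h\in\mathcal H$ of the absolute difference between the empirical and true means of $h^2-2hZ$. Since $Q_{j+1}$ minimizes the empirical mean, $\|Q_{j+1}-g\|_\mu^2\le\inf_h\|h-g\|_\mu^2+2U$. Therefore
$$\|Q_{j+1}-L^*Q_j\|_\mu\le\mathcal E(\mathcal H)+2\epsilon+8k\xi+\sqrt{2U}.$$
The functions $h^2-2hZ$ have envelope $2+2|Z|$ and are Lipschitz in $h$ with the same factor. Their uniform $L^2$ covering numbers at relative scale $\delta$ are thus at most $(C/\delta)^{Cv}$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). For such a class, the expected supremum over $n$ samples is at most $C\sqrt{v/n}$ times the $L^2$ norm of the envelope (ibid., Theorem 2.14.1). Hence $\mathbb EU\le C\sqrt{vMJ/N}$.

Let $e_j=\sup_{\nu\in\mathcal N}\int|Q_j-Q^*|\,d\nu$, so that $e_0\le2$. Following $\nu\in\mathcal N$ by one target transition and the action maximizing $|Q_j-Q^*|$ gives another law in $\mathcal N$. Consequently,
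$$e_{j+1}\le\sqrt{C_\mu}\,\|Q_{j+1}-L^*Q_j\|_\mu+\gamma e_j.$$
The loss of $\pi_J$ equals $\sum_t\gamma^t\,\mathbb E_{\pi_J}\big[Q^*(s_t,\pi^*(s_t))-Q^*(s_t,\pi_J(s_t))\big]$. Because $\pi_J$ is greedy for $Q_J$, this is at most $2e_J/(1-\gamma)$. Unrolling the recursion and taking expectations completes the proof. ∎

**Proof of the upper bounds in Theorem 3.** Write $\ell=k+\log(1/\epsilon)$ for trees and $\ell=k/\epsilon$ for forests. If $\Delta\le\ell$, it suffices to average $V\prod_dw_d$ over $\lceil e^\Delta/\epsilon^2\rceil$ samples. Assume from now on that $\Delta>\ell$, so that $\ell\le\Delta^{1/3}\ell^{2/3}$.

For a tree, take $\tau=4\log(4\cdot8^k/\epsilon)\le C\ell$ and average $\lceil4M/\epsilon^2\rceil$ labels.

For a forest, let $A=|\mathcal A|$. Jackson's theorem provides a positive linear operator that preserves constants and approximates every 1-Lipschitz function on $[-1,1]$ within $C/r$ by a polynomial of degree at most $r$. Apply it in each variable to the maximum function on $[-1,1]^A$, with $r=\lceil CA/\epsilon\rceil$. This gives a polynomial $P$ that is bounded by $1$ on the cube, is within $\epsilon/3$ of the maximum, and has degree at most $r$ in each variable.

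The Chebyshev coefficients of $P$ are at most $2^A$ in absolute value, and the absolute monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Those of $P$ therefore sum to at most $B=3^{A(r+1)}$. Expanding $P\big((Q(\cdot,a))_{a\in\mathcal A}\big)$ writes it as a linear combination of trees of rank at most $k'=Ark$, with absolute coefficients summing to at most $B$.

Use the same combination of labels, with $\tau=4\log(6B\,8^{k'}/\epsilon)=O_A(\ell)$. Its bias is at most $2\epsilon/3$ and its second moment is at most $B^2M$. Thus $\lceil9B^2M/\epsilon^2\rceil$ samples suffice, and $\log B=O_A(\ell)$. ∎

## B. Proofs of the Lower Bounds

Let $x$ be uniform on $[0,1)$, stored in an additional state coordinate whose dynamics are deterministic and identical in both tasks. The target moves deterministically to a string $\sigma(x)$ over a finite alphabet. The source shows each coordinate of $\sigma(x)$ independently with probability $\kappa$, and otherwise shows a symbol $\bot$ larger than all the others.

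The weights $w_d=\mathbf 1\{y_d\ne\bot\}/\kappa$ do not depend on $\sigma$, and each coordinate contributes less than $1/\kappa$ to the divergence. Let $\mathsf K\nu$ be the law of the source's output when the string has law $\nu$, extended linearly to signed measures.

**Lemma 3.** *Let $\nu_\pm$ be laws on strings with $N\cdot\mathrm{TV}(\mathsf K\nu_+,\mathsf K\nu_-)\le1/4$. There are two random maps $\sigma_\pm$ such that every realization of $\sigma_\pm$ sends the uniform law to $\nu_\pm$, and the two laws of $N$ source transitions are within total variation $1/2$. In particular, every estimator for the backup problem has worst-case expected error at least $\frac14|\nu_+(V)-\nu_-(V)|$.*

*Proof.* Fix maps $\phi_\pm$ sending the uniform law to $\nu_\pm$. Let $n=2N^2$, let $U_0,\dots,U_{n-1}$ be independent and uniform on $[0,1)$, and set
$$\sigma_\pm(x)=\phi_\pm\big((nx+U_{\lfloor nx\rfloor})\bmod1\big).$$
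Every realization has the required image law. With probability at least $3/4$ the integers $\lfloor nx_i\rfloor$ are distinct. Conditionally on any such $x_1,\dots,x_N$, the next states are i.i.d. with law $\mathsf K\nu_\pm$. This gives the total variation bound. The two Bayes risks then sum to at least $\frac12|\nu_+(V)-\nu_-(V)|$. ∎

Fix an integer $m\ge8$ and set
$$n=32m^2,\qquad\kappa=\frac1{100m},\qquad\vartheta=\frac1{32m}.$$
A *block* consists of $n$ coordinates over the alphabet $\{1,\dots,m+1\}$. It contributes at most $3200m^3$ to the divergence.

**Lemma 4.** *There are nonnegative measures $\alpha,\beta$ on $\{1,\dots,8m^2\}$ such that $\psi=\delta_0+\alpha-\beta$ annihilates all polynomials of degree at most $m$, and*
$$\sum_t\alpha(t)e^{2\vartheta t}\le\tfrac12,\qquad\sum_t\beta(t)e^{2\vartheta t}\le2.$$

*Proof.* On the $m+2$ points $\{0,1\}\cup\{8i^2:1\le i\le m\}$, let $\psi(t)$ be proportional to $\prod_{s\ne t}(s-t)^{-1}$, where $s$ ranges over the other points, and normalize $\psi(0)=1$. This is a divided difference of order $m+1$, so it annihilates the stated polynomials.

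We have $\psi(1)=-\prod_i\big(1-\frac1{8i^2}\big)^{-1}$. This is negative, and $|\psi(1)|e^{2\vartheta}\le e^{1/16}/(1-\pi^2/48)<3/2$. Using $\prod_{j\ne i}|j^2-i^2|=(m-i)!\,(m+i)!/(2i^2)$, we also get
$$|\psi(8i^2)|=\frac2{8i^2-1}\prod_{j=1}^i\Big(1-\frac i{m+j}\Big)\le\frac2{7i^2}\,e^{-i^2/(2m)}.$$
Since $2\vartheta\cdot8i^2=i^2/(2m)$ and $\sum_i2/(7i^2)<1/2$, the positive and negative parts of $\psi-\delta_0$ satisfy the bounds. ∎

**Generating functions.** For a vector $t$ of $m$ nonnegative integers with sum $|t|\le n$, let $\mathsf U_t$ be the uniform law on blocks with $t_j$ copies of each symbol $j\le m$ and $n-|t|$ copies of $m+1$.

We work with power series in $u_1,\dots,u_{m+1}$ under the norm $\|\cdot\|$ that sums the absolute coefficients. This norm is submultiplicative. Put
$$a_j=1-\kappa+\kappa u_j,\qquad z_j=a_j/a_{m+1},\qquad G_t=a_{m+1}^n\prod_{j\le m}z_j^{t_j}.$$
For $|t|\le n$, the series $G_t$ is the generating function of the symbol counts under $\mathsf K\mathsf U_t$. These laws are invariant under permutations of the coordinates, so for any real coefficients $c_t$,
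$$\Big\|\mathsf K\sum_{|t|\le n}c_t\mathsf U_t\Big\|_1=\Big\|\sum_{|t|\le n}c_tG_t\Big\|.\tag{5}$$

We have $\|a_j\|=1$ and $\|z_j-1\|\le2\kappa/(1-2\kappa)\le\vartheta$. Hence $\|G_t\|\le e^{\vartheta|t|}$ for every $t$, including those with $|t|>n$. For a scalar $t$, expand $z_j^t=\sum_i\binom ti(z_j-1)^i$. The terms with $i\le m$ are annihilated by $\psi$, so
$$\Big\|\sum_t\psi(t)z_j^t\Big\|\le\sum_t|\psi(t)|\sum_{i>m}\frac{(\vartheta t)^i}{i!}\le2^{-m-1}\sum_t|\psi(t)|e^{2\vartheta t}\le2^{1-m}.\tag{6}$$
Lemma 4 also gives $\|\sum_t\alpha(t)z_j^t\|\le1/2$.

**Lemma 5.** *On $k$ blocks there are a $\pm1$-valued tree $f$ of rank at most $k$ and laws $\nu_\pm$ supported on $\{f=\pm1\}$ such that $\mathrm{TV}(\mathsf K\nu_+,\mathsf K\nu_-)\le2^{-km/2}$.*

*Proof.* First let $k=1$ and $f(\sigma)=(-1)^{m+1-\min_d\sigma_d}$. This is a tree of rank one: for $j=1,\dots,m$ in turn, ask of every coordinate whether it is at most $j$, and stop at the first "yes". Define a signed measure on count vectors by
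$$\Psi=(-\alpha)^{\otimes m}+\sum_{j=1}^m\delta_0^{\otimes(j-1)}\otimes\psi\otimes(-\alpha)^{\otimes(m-j)}.$$
By (6) and the bound following it,
$$\Big\|\sum_t\Psi(t)G_t\Big\|\le2^{-m}+2^{1-m}\sum_{j=1}^m2^{j-m}\le5\cdot2^{-m}.$$

On substituting $\psi=(\delta_0-(-\alpha))-\beta$, the terms without $\beta$ telescope, leaving
$$\Psi=\delta_0^{\otimes m}+\sum_{j=1}^m(-1)^{m+1-j}\,\delta_0^{\otimes(j-1)}\otimes\beta\otimes\alpha^{\otimes(m-j)}.$$
The $j$-th summand is supported on vectors whose first nonzero entry is the $j$-th. So whenever $\Psi(t)\neq0$, its sign is the value of $f$ on blocks with counts $t$. The same formula and Lemma 4 give $\sum_t|\Psi(t)|e^{2\vartheta|t|}\le5$, and therefore
$$\sum_{|t|>n}|\Psi(t)|\,\|G_t\|\le5e^{-\vartheta n}\le5\cdot2^{-m}.$$

Let $\Phi=\sum_{|t|\le n}\Psi(t)\mathsf U_t$. By (5), $\|\mathsf K\Phi\|_1\le10\cdot2^{-m}$. Write the Jordan decomposition as $\Phi=c_+\nu_+-c_-\nu_-$ with probability measures $\nu_\pm$, which are supported on $\{f=\pm1\}$. We have $c_+\ge\Psi(0)=1$. Since $\mathsf K$ preserves total mass, $|c_+-c_-|\le\|\mathsf K\Phi\|_1$, and in particular $c_->0$. It follows that
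$$\mathrm{TV}(\mathsf K\nu_+,\mathsf K\nu_-)\le\frac{\|\mathsf K\Phi\|_1+|c_+-c_-|}{2c_+}\le10\cdot2^{-m}\le2^{-m/2}.$$

For general $k$, let $f$ be the product of the $k$ block functions. Draw $k$ signs uniformly subject to their product being $+1$, respectively $-1$, and draw each block independently from the law of its sign. The two resulting laws differ by $2^{1-k}(\nu_+-\nu_-)^{\otimes k}$, so the total variation after applying $\mathsf K$ is raised to the power $k$. ∎

**Proof of the lower bounds in Theorem 3.** We give three constructions. The stated errors follow from Lemma 3 whenever its hypothesis holds.

*(i) Large rank.* Lemma 5 with $g\le k$ blocks gives error at least $1/2$ and total variation at most $2^{-gm/2}$. It applies to forests too, since a tree is the greedy value of a forest.

*(ii) High accuracy.* Let $\Phi_0=\sum_t\psi(t)\mathsf U_{(t,0,\dots,0)}$. It has total mass zero, so Lemma 4 gives $2\le\|\Phi_0\|_1\le3$. By (5) and (6), $\|\mathsf K\Phi_0\|_1\le2^{1-m}$.

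On $g$ blocks, take as the two laws the normalized positive and negative parts of $\Phi_0^{\otimes g}$. Let $V$ be the rank-one tree indicating that all coordinates exceed $1$. The two means of $V$ differ by $2\|\Phi_0\|_1^{-g}$, so the error is at least $3^{-g}/2$. The total variation is $(\|\mathsf K\Phi_0\|_1/\|\Phi_0\|_1)^g\le2^{-gm}$.

*(iii) Forests.* Let $r\ge2$ be even and $k'\le k$. Take $r$ disjoint copies $f_1,\dots,f_r$ of the tree of Lemma 5 with $k'$ blocks each, for a total of $g=rk'$ blocks. Let $Q(\cdot,a)$ be $\frac1r\sum_if_i$ for one action and its negative for the others. Then $V=\frac1r|\sum_if_i|$.

Paturi (1992) proved that any polynomial approximating the majority of $r-1$ bits within $1/3$ has degree $\Omega(r)$. If $P$ approximates $|\sum_i\theta_i|$ within $1/4$ on $\{\pm1\}^r$, then $\frac12(P(\cdot,1)-P(\cdot,-1))$ approximates that majority within $1/4$. So there is $c_0>0$ such that no such $P$ has degree at most $c_0r$. By linear programming duality, there is a signed measure $\varphi$ on $\{\pm1\}^r$ with $\|\varphi\|_1=1$ that annihilates all polynomials of degree at most $c_0r$ and satisfies $\sum_\theta\varphi(\theta)|\sum_i\theta_i|\ge1/4$.

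Draw $\theta$ from twice the positive part of $\varphi$, respectively twice its negative part, and then draw the $i$-th copy from $\nu_{\theta_i}$. The two means of $V$ differ by at least $1/(2r)$, so the error is at least $1/(8r)$. Write $\mathsf K\nu_\pm=\mathsf A\pm\mathsf B$, where $\|\mathsf A\|_1=1$ and $\|\mathsf B\|_1\le2^{-k'm/2}$. The total variation is
$$\Big\|\sum_\theta\varphi(\theta)\bigotimes_{i=1}^r(\mathsf A+\theta_i\mathsf B)\Big\|_1\le2^r\,\|\mathsf B\|_1^{c_0r},$$
because only terms with more than $c_0r$ factors $\mathsf B$ survive. For $m\ge4/c_0$ this is at most $2^{-c_0gm/4}$.

*Choice of parameters.* Call $g$ admissible if one of the constructions with $g$ blocks has error greater than $\epsilon$. We have shown that there is an absolute $m_0\ge8$ with the following property. If $g$ is admissible, $m\ge m_0$ and $3200gm^3\le\Delta$, then the logarithm of the sample complexity is at least $cgm$.

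Let $\ell$ be as in Appendix A, and take $\epsilon_0$ small enough that $\ell\ge10$. For every real $G\in[1,\ell/10]$ there is an admissible $g\in[G/2,G]$:

- For trees, take $g=\lfloor G\rfloor$. Either $g\le k$ and (i) applies, or $g\le\frac15\log(1/\epsilon)$ and (ii) applies.
- For forests with $G\le2k$, use (i) with $g=\min\{k,\lfloor G\rfloor\}$.
- For forests with $G>2k$, use (iii) with $k'=k$ and $r=2\lfloor G/(2k)\rfloor\le1/(10\epsilon)$.

If $\Delta\ge3200m_0^3$, choose $G=\min\{\ell/10,\ \Delta/(3200m_0^3)\}$ and $m=\lfloor(\Delta/(3200g))^{1/3}\rfloor\ge m_0$. Then
$$gm\ge c\,\Delta^{1/3}G^{2/3}\ge c\min\{\Delta,\Delta^{1/3}\ell^{2/3}\}.$$
Finally, even for identical tasks the backup problem includes estimating the bias of a coin, which takes $c/\epsilon^2$ samples. This supplies the term $\log(1/\epsilon)$, which also covers the case $\Delta<3200m_0^3$. ∎

**Proof of Theorem 4.** Let
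$$g=\min\Big\{k,\Big\lfloor\frac{\Delta}{3200\cdot8^3}\Big\rfloor\Big\}\ge1,\qquad m=\Big\lfloor\Big(\frac{\Delta}{3200g}\Big)^{1/3}\Big\rfloor\ge8.$$
Take $f$ and $\nu_\pm$ from Lemma 5 with $g$ blocks. Suppose $N\le2^{gm/4}$, so that $N\,2^{-gm/2}\le1/4$, and take $\sigma_\theta$, $\theta=\pm1$, from Lemma 3.

A state is a pair $(s_0,y)$, where $s_0\in[0,1)\cup\{2,3\}$ and $y$ is a string. Under $\rho$, the coordinate $s_0$ is uniform on $[0,1)$ and $y=(\bot,\dots,\bot)$. When $s_0<1$, action $1$ leads to $(2,\sigma_\theta(s_0))$ in the target. In the source it leads to the same state with the string passed through $\mathsf K$. All other state-action pairs lead, in both tasks, to the absorbing state $(3,\bot,\dots,\bot)$. The reward is $f(y)/2$ when $s_0=2$ and zero otherwise.

Let $\mathcal H=\{h_+,h_-\}$, where $h_\pm=R\pm\frac14\mathbf 1\{s_0<1,\ a=1\}$. Since $f\circ\sigma_\theta\equiv\theta$, we have $L^*h_\pm=h_\theta$, so $\mathcal E(\mathcal H)=0$. Each greedy value is computed by two questions about $s_0$, whose non-default edges end in leaves, followed by the tree $f/2$. Its rank is thus at most $k$.

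Under $\mu$, the action is uniform and the state is drawn from the equal mixture of four laws: $\rho$, $\delta_2\otimes\nu_+$, $\delta_2\otimes\nu_-$, and the point mass at the absorbing state. Then $C_\mu\le8$.

Only transitions with $s_0<1$ and $a=1$ depend on the instance. By Lemma 3, the laws of the dataset under $\theta=\pm1$ are therefore within total variation $1/2$. A policy that starts with action $1$ with overall probability $u$ has loss $(1-u)/4$ if $\theta=1$ and $u/4$ if $\theta=-1$. The two Bayes risks sum to at least $1/8$, so one of them is at least $1/16$. It remains to note that $gm\ge c\min\{\Delta,\Delta^{1/3}k^{2/3}\}$. ∎

**Proof of Proposition 5.** Start from Lemma 5 with one block, and let $W=200m$. Replace each coordinate by a group of $2W$ coordinates. Each member of the group independently shows the original symbol with probability $1/W$ in the target and $1/W^2$ in the source, and shows $\bot$ otherwise. The weights do not depend on $\sigma$, and
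$$\mathbb E_S(w_d-1)^2=\frac{W-1}{W+1}<1.$$

In the source, a group shows its symbol with probability at most $2/W=\kappa$, at positions whose law does not depend on the symbol. A source transition can thus be simulated from the output of $\mathsf K$, and the total variation is still at most $2^{-m/2}$.

In the target, a group that holds the smallest symbol shows it with probability at least $1-e^{-2}>3/4$. Apply the rank-one tree of Lemma 5 to all the new coordinates. Its target mean is at least $1/2$ under $\nu_+$ and at most $-1/2$ under $\nu_-$. By the proof of Lemma 3, the expected error is at least $1/4$ whenever $N\le2^{m/2}/4$.

The construction uses $O(m^3)$ coordinates. Take the largest $m$ that fits in dimension $D$ and pad with constant coordinates. ∎
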